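# A Min–Max Duality Between Screening and Signalling for Smooth Utilities at High Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategic sender observes a block of source symbols, and a receiver wants to recover as many blocks as possible. The outcome is measured by the *informativeness* when the sender commits first, and by the *information extraction capacity* when the receiver does. We study both for a smooth utility on a quantized cube, letting first the blocklength and then the resolution grow. We assume that the skew part of the mixed Hessian of the utility has locally constant rank at almost every source point. From this Hessian we form a single-letter *signature function* $\nu$ on $[0,\infty]$. We prove that there is one set $\mathcal W$ of probability measures, common to all dimensions, utilities and sources, such that under a no-ties condition the exponent of the capacity is $\min_{w\in\mathcal W}\int\nu\,dw$ and that of the informativeness is $\max_{w\in\mathcal W}\int\nu\,dw$. If the symmetric part of the Hessian is also invertible on the support of the source, the exponents agree exactly when $\nu$ is constant, and $\nu$ is a complete invariant under bundling. The set $\mathcal W$ is defined through a limit, and we do not obtain it in closed form.

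## 1. Introduction

A receiver that depends on an interested party usually learns only part of the truth, and the size of that part depends on who commits first. In *signalling* the sender commits to an encoder. In *screening* the receiver commits to a decoder.

Deori and Kulkarni [1] showed that the least number of symbols recovered in a signalling equilibrium is a clique cover number. The corresponding number for screening is an independence number [2], and is never larger. For symmetric utilities, [1] relates the two through a primal–dual pair of integer programs. It leaves open what this duality means and how the theory extends to long blocks.

On a fixed finite alphabet, the long-block problem contains the Shannon capacity of graphs [2]. Much of the literature on strategic communication, however, concerns Euclidean sources and smooth utilities. We take up both questions for finely quantized sources of this kind, with no linearity or continuity imposed on the strategies.

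### 1.1 Main findings

Let the source lie on a grid of spacing $1/m$ in $[0,1]^d$, and consider blocks of length $n$ with empirical distribution near $P$. The number of recovered blocks behaves like $m^{n\iota}$ under signalling and like $m^{n\xi}$ under screening. Thus $\iota$ and $\xi$ count real dimensions of information per symbol.

Let $S(x)$ and $A(x)$ be the symmetric and skew parts of the mixed Hessian of the utility. We assume that $A$ has locally constant rank at $P$-almost every point. Let $\nu(t)$ be the expected number of nonnegative eigenvalues of the Hermitian matrix $S(X)+itA(X)$. Our main theorem states that
$$
\xi=\min_{w\in\mathcal W}\int\nu\,dw,\qquad \iota=\max_{w\in\mathcal W}\int\nu\,dw \tag{1}
$$
for a universal set $\mathcal W$, provided that zero is almost surely not an eigenvalue at any given $t\in[0,\infty]$. We call such senders *tie-free*. Reversing the order of commitment therefore exchanges the minimum and the maximum of one family of additive, single-letter quantities.

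When ties occur, (1) holds with infimum and supremum after a quadratic cost of lying is added, for all but countably many values of the cost. When $A$ has constant rank, we prove a formula of the same kind for the distribution-free games of [1, 2].

For tie-free senders we draw three conclusions.

- The receiver gains at most $d/2$ dimensions per symbol by following. It gains none if $d=1$ or the utility is symmetric, and then $\xi=\iota=\nu(0)$.
- If $S$ is invertible on the support of $P$, the receiver gains strictly exactly when $\nu$ is not constant.
- Under the same invertibility condition, two senders have equal exponents in every bundle with a third tie-free sender exactly when their signature functions coincide.

Like the constants of high-resolution quantization theory [17], $\mathcal W$ is independent of the source but is not known explicitly. We prove enough about it to obtain these conclusions.

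### 1.2 Related work

The closest results are those of Vora and Kulkarni [2], who bound the extraction capacity below by a finite optimization problem and above by a Shannon capacity. Their paper [3] treats vanishing error. Continuous models with a Bayesian receiver go back to [4]; see [5, 6] for multidimensional versions.

Malamud and Schrimpf [7] relate the dimension revealed in Bayesian persuasion to the positive eigenvalues of a symmetric Hessian. Our bound $\xi\le\nu(0)$ is of this type and uses Minty's argument, as in [8]. The dependence on the skew part is what is new here. The link between truthfulness and cyclic monotonicity is due to Rochet [9], and the use of long blocks in place of transfers to Jackson and Sonnenschein [10].

The form of (1) follows Strassen's asymptotic spectra, which Zuiddam applied to Shannon capacity [11]. Our eigenvalue count is a reparametrized Levine–Tristram signature [12, 13], and Lemma 3.4 imitates cancellation in Levine's cobordism group. Lemma 3.3 is a variant of known criteria for indefinite Riccati inequalities [14]. Passing between one large set and a covering is a standard device of zero-error theory [18]. Large fractal sets on which a non-gradient field acts as a gradient appear in [15], and self-similar inputs for interference channels in [16].

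Section 2 sets up the model. Section 3 constructs $\mathcal W$, and Section 4 proves the duality. Section 5 studies the gap between the exponents, and Section 6 concludes.

## 2. Problem formulation and background

### 2.1 Problem formulation

Let $\mathcal X=[0,1]^d$ and $\mathcal X_m=\mathcal X\cap m^{-1}\mathbb Z^d$. The sender obtains $U(\hat x,x)$ when $x$ is decoded as $\hat x$, where $U$ is $C^\infty$ near $\mathcal X\times\mathcal X$. On blocks, $U_n(\hat x,x)=\sum_iU(\hat x_i,x_i)$.

Fix a finite set $T\subset\mathcal X^n$ of possible sources. The sender chooses $s:T\to T$ and the receiver chooses a decoder $g$. A block $x$ is *recovered* if $g(s(x))=x$.

**Receiver as the follower.** The receiver responds to $s$ by maximizing the number of recovered blocks. An equilibrium strategy $s$ maximizes, for every $x$, the sender's worst utility over these responses. The informativeness $\mathcal I(T)$ is the least number recovered in an equilibrium.

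**Receiver as the leader.** The receiver commits to $g$, which may output an erasure of utility $-\infty$. The largest number of recovered blocks that it can guarantee against all best responses is $\Xi(T)$.

### 2.2 Prior results

**Definition 2.1** (Truthful sets). A set $C\subset\mathcal X^n$ is *truthful* for $U$ if $U_n(x,x)\ge U_n(y,x)$ for all distinct $x,y\in C$. It is *strictly truthful* if these inequalities are strict.

Cliques of the strong sender graph of [1] are the truthful sets for $-U$. Independent sets of the weak sender graph are the strictly truthful sets for $U$.

**Theorem 2.1** ([1, 2]). *$\mathcal I(T)$ is the least number of parts in a partition of $T$ into sets truthful for $-U$. The number $\Xi(T)$ is the largest size of a subset of $T$ strictly truthful for $U$.*

### 2.3 Exponents and the signature function

For a real square matrix $B$, write $S=(B+B^\top)/2$ and $A=(B-B^\top)/2$, and abbreviate $B+cI$ to $B+c$. Let $\sigma_B(t)$ be the number of nonnegative eigenvalues of $S+itA$. At $t=\infty$ we use the limits of the ordered eigenvalues in $[-\infty,\infty]$. These exist because the eigenvalues are semialgebraic in $t$.

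The *mixed Hessian* of $U$ is
$$
B(x)=\Big[\frac{\partial^2U}{\partial\hat x_j\,\partial x_k}(x,x)\Big]_{j,k}=S(x)+A(x).
$$

**Definition 2.2** (Senders). A *sender* is a pair $(U,P)$, where $P$ is a probability measure on $\mathcal X$ and $P$-almost every point has a neighbourhood on which $A$ has constant rank. Put
$$
\nu^c(t)=\int\sigma_{B(x)+c}(t)\,P(dx).
$$
The *signature function* is $\nu=\nu^0$. The sender is *tie-free* if, for each $t\in[0,\infty]$, zero is $P$-almost surely not an eigenvalue of $S(x)+itA(x)$. It is *nondegenerate* if $S(x)$ is invertible on the support of $P$.

The rank condition is automatic when $U$ is real analytic and $P$ has a density. The function $\nu^c$ is the signature function of
$$
U^c(\hat x,x)=U(\hat x,x)-\tfrac c2|\hat x-x|^2 .
$$
For a tie-free sender, $\nu$ is continuous by bounded convergence.

**Definition 2.3** (Exponents). Let $T=T_{m,n,\delta}$ consist of the blocks in $\mathcal X_m^n$ whose empirical distribution is within $1$-Wasserstein distance $\delta$ of $P$. The *exponent* of a quantity $N(T)$ is
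$$
\lim_{\delta\downarrow0}\ \lim_{m\to\infty}\ \lim_{n\to\infty}\frac{\log N(T)}{n\log m}.
$$
The exponents of $\mathcal I$ and $\Xi$ are $\iota$ and $\xi$. Taking $T=\mathcal X_m^n$ instead gives the distribution-free exponents $\iota_*$ and $\xi_*$.

The inner limits may be taken as upper or as lower limits. Every bound below holds for both choices, so every equality also asserts that they agree.

## 3. Monotone sets of a matrix

### 3.1 The dimension of a matrix

Let $B$ be a real $d\times d$ matrix, acting blockwise on $\mathbb R^{nd}$. Put
$$
D_B(u,v)=\tfrac12(u-v)^\top S(u-v)+u^\top Av.
$$

**Definition 3.1** (Monotone sets). A set $C\subset\mathbb R^{nd}$ is *$B$-monotone* if some potential $\pi:C\to\mathbb R$ satisfies
$$
D_B(u,v)\ge\pi(v)-\pi(u)\qquad\text{for all }u,v\in C.
$$
Let $M_B(n,m)$ be the largest size of such a subset of $[0,1]^{nd}$ with pairwise sup-distances at least $1/m$.

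Monotonicity is preserved by translations, dilations, Cartesian products and increases in $S$. Adding the inequalities for $(u,v)$ and $(v,u)$ gives
$$
(u-v)^\top S(u-v)\ge0. \tag{2}
$$

Throughout, $K$ denotes a constant independent of $m$ and $n$, which may change between occurrences. Call a set *spaced* if it lies in a Euclidean ball of radius $K\sqrt n$ and has pairwise sup-distances at least $1/(Km)$. Euclidean distances of at least $\sqrt n/(Km)$ imply the second condition.

A ball of radius $K\sqrt n$ in $\mathbb R^{nd}$ has volume at most $K^n$, so it meets at most $K^n$ unit lattice cubes. Hence pigeonholing and greedy selection let us *thin* a spaced set. At the cost of a factor $K^n$ in size, we obtain a subset of a unit cube with Euclidean distances at least $K_1\sqrt n/m$, for any prescribed $K_1$. In particular, a spaced $B$-monotone set has at most $K^nM_B(n,m)$ points.

**Lemma 3.1** (Dimension). *The limit*
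$$
\Delta(B)=\lim_{m\to\infty}\lim_{n\to\infty}\frac{\log M_B(n,m)}{n\log m}
$$
*exists, is invariant under congruence, and is nondecreasing in $S$. Moreover,*
$$
\Delta(B\oplus B')\ge\Delta(B)+\Delta(B'),\qquad \Delta(B^{\oplus k})=k\Delta(B),\qquad \Delta(B)\le\sigma_B(0).
$$

*Proof.* By taking products, $r(m)=\lim_n n^{-1}\log M_B(n,m)$ exists. It is nondecreasing in $m$.

Cut the unit cube into cubes of side $1/m$. Cubes whose indices have the same parities are at sup-distance at least $1/m$. Counting occupied cubes, and then points within each, gives
$$
M_B(n,mm')\le2^{nd}M_B(n,m)M_B(n,m').
$$
Thus $r(m)\le j(r(m_0)+d\log2)$ whenever $m\le m_0^j$, which shows that $r(m)/\log m$ converges.

Blockwise invertible linear maps preserve spaced sets, giving congruence invariance. Monotonicity and the claims about direct sums are immediate.

For the last bound, make $S$ diagonal with entries in $\{0,\pm1\}$. By (2), deleting the negative coordinates shrinks distances in a monotone set by a factor of at most $\sqrt2$. A thinned set therefore has at most $(Km)^{n\sigma_B(0)}$ points. ∎

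**Lemma 3.2** (Rounding). *Given $B$ and $\varepsilon>0$, there is $K_0$ with the following property for all $n$ and $r>0$. If a $B$-monotone set has Euclidean distances at least $K_0r$, and each point is moved by at most $r$, the resulting set is $(B+\varepsilon)$-monotone.*

*Proof.* We have the identity
$$
(u+e)^\top A(v+e')=u^\top Av+[e^\top Au-e'^\top Av]+(u-v)^\top A(e+e')+e^\top Ae'.
$$
The bracket can be absorbed into the potential. The last two terms, and the change in the symmetric part of $D_B$, are at most $Kr|u-v|$ in absolute value. For large $K_0$ this is less than $\frac\varepsilon2|u+e-v-e'|^2$. ∎

### 3.2 Comparing two matrices

Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. The eigenvalues of $\lambda I+itJ$ are $\lambda\pm t$.

**Lemma 3.3** (Monotone subspaces). *The largest dimension of a real subspace on which the form $A$ vanishes and the form $S$ is positive semidefinite is $k=\min_{0\le t<\infty}\sigma_B(t)$. In particular, $\Delta(B)\ge k$.*

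*Proof.* The form $S+itA$ is positive semidefinite on the complexification of such a subspace, so its dimension is at most $k$.

For the converse, by compactness of the Grassmannian it suffices to treat matrices $S'\succ S$ arbitrarily close to $S$. Each $S'+itA$ has at least $k$ positive eigenvalues. Choose $S'$ nondegenerate on $\ker A$, with $p$ positive squares there, and let $W$ be the $S'$-orthogonal complement of $\ker A$. After a further perturbation on $W$, the operator $A^{-1}S'$ defined by the restricted forms has simple nonzero eigenvalues. They occur in pairs $\pm\mu$.

If $S'v=\mu Av$ and $S'v'=\mu'Av'$, then $(\mu+\mu')v'^\top Av=0$. Hence $W$ splits, orthogonally for both forms, into the following pieces.

- The eigenvalues off the imaginary axis give a space of dimension $2r$. Both forms vanish on its $r$-dimensional subspace belonging to $\operatorname{Re}\mu>0$.
- Each pair $\pm i\lambda$, with $\lambda>0$, gives a plane on which $S'$ is definite. In a suitable basis, $A=J$ and $S'=\pm\lambda I$. Call the plane positive or negative accordingly.

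Let $e$ be the number of positive planes. Counting positive eigenvalues gives, for all finite $t\ge0$,
$$
k\le p+r+e+\#\{\text{positive planes with }\lambda>t\}+\#\{\text{negative planes with }\lambda<t\}. \tag{3}
$$

Join a positive plane with parameter $\lambda$ to a negative plane with parameter $\lambda'$ when $\lambda'\le\lambda$. Given a vertex cover, take $t$ slightly above the largest parameter of a positive plane outside the cover, or slightly above zero if there is none. The cover contains both sets counted in (3). By König's theorem there is a matching of size at least $k-p-r-e$.

In each matched pair take the plane $\{(z_1,z_2,z_1,-z_2)\}$. On it $A$ vanishes and $S'$ equals $(\lambda-\lambda')|z|^2$. Take a line in each unmatched positive plane, and add the subspaces of dimensions $p$ and $r$. The sum has dimension at least $k$.

Finally, such a subspace is monotone with zero potential, and grids in it give $\Delta(B)\ge k$. ∎

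Monotone sets can be larger than any monotone subspace, as Section 5 shows. Subspaces nevertheless suffice to transfer arbitrary monotone sets from one matrix to another.

**Lemma 3.4** (Comparison). *Let $B,B'$ be real square matrices, possibly of different sizes. Suppose that $\sigma_{B+\varepsilon}\le\sigma_{B'}+b$ on $[0,\infty)$ for some $\varepsilon>0$ and $b\in\mathbb R$. Then $\Delta(B)\le\Delta(B'+\varepsilon')+b$ for every $\varepsilon'>0$.*

*Proof.* Let $d$ be the size of $B$, assume $\varepsilon'<\varepsilon/2$, and put $E=B'\oplus(-B-\varepsilon)$. Then
$$
\sigma_E\ge\sigma_{B'}+d-\sigma_{B+\varepsilon}\ge d-b.
$$
Lemmas 3.1 and 3.3 give $\Delta(E\oplus B)\ge d-b+\Delta(B)$. It remains to prove
$$
\Delta(E\oplus B)\le d+\Delta(B'+\varepsilon'). \tag{4}
$$

Take a thinned $(E\oplus B)$-monotone set, and write its points as $(z,v,u)$ according to the three summands. Losing a factor $(2m)^{nd}$, we may assume that all differences $v-u$ lie in one cube of side $1/m$. After translating the $v$-coordinates, $|v-u|\le\sqrt{nd}/m$.

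Replace $v$ by $u$. By Lemma 3.2 the new set is $((E\oplus B)+\varepsilon')$-monotone. On the subspace $v=u$, the corresponding function $D$ is
$$
D_{B'+\varepsilon'}(z,z')-\tfrac12(\varepsilon-2\varepsilon')|u-u'|^2.
$$
By (2), $|u-u'|\le K|z-z'|$. So the projection onto $z$ is injective and has spaced image. Dropping the nonpositive term shows that this image is $(B'+\varepsilon')$-monotone. This proves (4). ∎

### 3.3 The universal set of measures

For $f\in C[0,\infty]$, define
$$
\Psi(f)=\sup\{a\Delta(B)+b:\ a\sigma_{B+\varepsilon}+b\le f\text{ on }[0,\infty)\}. \tag{5}
$$
The supremum is over real square matrices $B$, positive rationals $a$, reals $b$, and $\varepsilon>0$. Let $\mathcal W$ be the set of probability measures $w$ on $[0,\infty]$ with $\int f\,dw\ge\Psi(f)$ for all such $f$. No sender enters this definition.

**Proposition 3.5** (Representation). *The set $\mathcal W$ is convex, weakly compact, and contains the point mass at $0$. We have $\Psi(f)=\min_{w\in\mathcal W}\int f\,dw$. Moreover, for $a,b,B,\varepsilon$ as above,*
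$$
f\le a\sigma_B+b\ \text{ on }[0,\infty)\quad\Longrightarrow\quad\Psi(f)\le a\Delta(B+\varepsilon)+b. \tag{6}
$$

*Proof.* Taking $B=(-1)$ gives $\Psi(f)\ge\min f$, and Lemma 3.1 gives $\Psi(f)\le f(0)$.

Replacing $(a,B)$ by $(a/k,B^{\oplus k})$ changes nothing in (5) or (6). Hence any two triples $(a,b,B)$ can be given the same $a$. Direct sums then show that $\Psi$ is superadditive, and Lemma 3.4 gives (6).

The functional $\Psi$ is monotone and commutes with adding constants, so it is continuous in the sup norm. It is homogeneous for positive rationals, hence for positive reals. By the Hahn–Banach theorem it is the minimum of the linear functionals that dominate it. Each of these dominates $f\mapsto\min f$, so it is a probability measure by the Riesz theorem. The remaining claims follow from the definition of $\mathcal W$ and the bound $\Psi(f)\le f(0)$. ∎

## 4. Information revealed under the two orders of commitment

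### 4.1 Reduction to matrices

Simply freezing $B(x)$ on a small cell is not enough, because errors in $A$ are multiplied by an unbounded $t$. A change of coordinates removes these errors.

**Lemma 4.1** (Local model). *Suppose that $A$ has constant rank near $x_0$. Put $B_0=B(x_0)$ and let $\varepsilon>0$. On some neighbourhood of $x_0$ there are a bounded bi-Lipschitz chart $\phi$ and a bounded function $h$ such that*
$$
\big|U(x,x)-U(y,x)-D_{B_0}(\phi(x),\phi(y))-h(x)+h(y)\big|\le\tfrac\varepsilon2|\phi(x)-\phi(y)|^2, \tag{7}
$$
*and, for $|c|\le1$,*
$$
\sigma_{B(x)+c-\varepsilon}\le\sigma_{B_0+c}\le\sigma_{B(x)+c+\varepsilon}\quad\text{on }[0,\infty). \tag{8}
$$

*Proof.* Put $\alpha(x)=\nabla_{\hat x}U(x,x)$. Then $\partial_k\alpha_j-\partial_j\alpha_k=2A_{jk}$, so $A$ defines a closed two-form. By Darboux's theorem [19], a closed two-form of constant rank has constant coefficients in suitable local coordinates $\phi$. Normalize them so that $D\phi(x_0)=I$.

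The mixed Hessian transforms as a bilinear form. In the new coordinates its skew part is therefore the constant $A_0$. By the Poincaré lemma, the corresponding vector field is $\alpha(u)=A_0u+\nabla h(u)$ for some smooth $h$.

In these coordinates put $V(v,u)=U(v,u)-v^\top A_0u-h(v)$. Then $\nabla_vV(u,u)=0$ identically. Differentiating this identity gives $\nabla^2_{vv}V(u,u)=-S(u)$. Taylor's theorem now gives (7) on a small neighbourhood.

For (8), put $F=D\phi(x)$. Then $F^\top A_0F=A(x)$ exactly, while $\|F^\top(S_0+c)F-S(x)-c\|\le\varepsilon$ near $x_0$. Apply Sylvester's law of inertia. ∎

We also need continuous approximations to $\nu$. Let $\lambda_j(x,t)$ be the eigenvalues of $S(x)+itA(x)$, and put $\chi(z)=\min(1,\max(0,z))$. For $c>0$ define
$$
f_c^+(t)=\int\sum_j\chi\Big(2+\frac{\lambda_j(x,t)}c\Big)P(dx),\qquad
f_c^-(t)=\int\sum_j\chi\Big(\frac{\lambda_j(x,t)}c-1\Big)P(dx).
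$$
These functions are continuous on $[0,\infty]$, and
$$
\nu^{-2c}\le f_c^-\le\nu^{-c}\le\nu^c\le f_c^+\le\nu^{2c}. \tag{9}
$$
Replacing $U$ by $-U$ replaces $f_c^\pm$ by $d-f_c^\mp$.

**Proposition 4.2** (Packing and covering). *For every sender and every $c>0$:*

1. *The largest size of a truthful subset of $T$ has exponent at most $\Psi(f_c^+)$.*
2. *The least number of strictly truthful sets partitioning $T$ has exponent at most $d-\Psi(f_c^-)$.*

*Proof.* Fix $0<\varepsilon<\min(c,1)/5$. Choose finitely many disjoint open sets $Q$ of positive probability, with total probability greater than $1-\varepsilon$, each inside a neighbourhood from Lemma 4.1. They can be obtained from a finite cover of a compact set by balls with $P$-null boundaries. Let $B_Q$ be the corresponding matrices.

Choose positive integers $k,k_Q$ with $k_Q/k<P(Q)$ and $\sum_Qk_Q/k\ge1-\varepsilon$. Put $\mathbf B=\bigoplus_QB_Q^{\oplus k_Q}$. By (8) and (9),
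$$
\tfrac1k\sigma_{\mathbf B+2\varepsilon}\le\nu^{3\varepsilon}\le f_c^+,\qquad
f_c^-\le\nu^{-5\varepsilon}\le\tfrac1k\sigma_{\mathbf B-4\varepsilon}+\varepsilon d.
$$
Hence (5) and (6) give
$$
\tfrac1k\Delta(\mathbf B+\varepsilon)\le\Psi(f_c^+),\qquad
\Psi(f_c^-)\le\tfrac1k\Delta(\mathbf B-3\varepsilon)+\varepsilon d. \tag{10}
$$

Put $\ell=\lfloor n/k\rfloor$. For small $\delta$, every block in $T$ has at least $\ell k_Q$ symbols in $Q$, by the portmanteau theorem. Call the first $\ell k_Q$ of them *active*. The active symbols have $N=d\ell\sum_Qk_Q$ real coordinates in all.

Divide $T$ into classes by specifying the active positions for each $Q$ and the values of all inactive symbols. There are at most $K^nm^{nd-N}$ classes. The charts map each class injectively onto a spaced set $Y\subset[-K,K]^N$. Suppose $x,y$ lie in one class and have images $u,v$. Summing (7) gives
$$
D_{\mathbf B-\varepsilon}(u,v)\le U_n(x,x)-U_n(y,x)-H(x)+H(y)\le D_{\mathbf B+\varepsilon}(u,v), \tag{11}
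$$
where $|H|\le Kn$.

*Proof of 1.* By (11), a truthful subset of a class has $(\mathbf B+\varepsilon)$-monotone image. The required exponent is thus at most $\varepsilon d+\Delta(\mathbf B+\varepsilon)/k$. Use (10) and let $\varepsilon\downarrow0$.

*Proof of 2.* Take a thinned $(\mathbf B-3\varepsilon)$-monotone set $C\subset[0,1]^N$ with $|C|\ge K^{-n}M_{\mathbf B-3\varepsilon}(\ell,m)$. Translate $C+[0,1/m]^N$ by a uniform random vector from a sufficiently large cube of constant side. Each point of $Y$ is covered with probability $|C|(Km)^{-N}$. By the union bound, $K^nm^N(\log m)/|C|$ translates suffice to cover $Y$.

Each cube of side $1/m$ contains at most $K^n$ points of $Y$. At the cost of another factor $K^n$, we can therefore partition $Y$ into sets that use at most one point from each small cube of a single translate. By Lemma 3.2, each part is $(\mathbf B-2\varepsilon)$-monotone. Its potential $\pi$ has oscillation at most $Kn$, because $|D_{\mathbf B-2\varepsilon}|\le Kn$ on $Y\times Y$.

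Put $\Phi=H-\pi$. For distinct blocks in one part, (11) gives
$$
U_n(x,x)-U_n(y,x)\ge\Phi(x)-\Phi(y)+\tfrac\varepsilon2|u-v|^2\ge\Phi(x)-\Phi(y)+\frac1{Km^2}.
$$
Dividing the range of $\Phi$ into $Knm^2$ short intervals splits the part into strictly truthful sets. Over all classes, the number of these sets has exponent at most $d-\Delta(\mathbf B-3\varepsilon)/k$. Use (10) and let $\varepsilon\downarrow0$. ∎

### 4.2 The duality theorem

**Theorem 4.3** (Duality of screening and signalling). *For every sender and every $c>0$,*
$$
\inf_{w\in\mathcal W}\int\nu^{-c}dw\le\xi\le\inf_{w\in\mathcal W}\int\nu^cdw,\qquad
\sup_{w\in\mathcal W}\int\nu^{-c}dw\le\iota\le\sup_{w\in\mathcal W}\int\nu^cdw.
$$
*If the sender is tie-free, then*
$$
\xi=\min_{w\in\mathcal W}\int\nu\,dw,\qquad\iota=\max_{w\in\mathcal W}\int\nu\,dw.
$$
*For any sender $(U,P)$ and all but countably many $c\in\mathbb R$, these equalities hold for $(U^c,P)$, with infimum and supremum.*

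*Proof.* For large $n$, some block in $\mathcal X^n$ has empirical distribution within $\delta/2$ of $P$. Every grid block within $\delta/2$ of it in each symbol belongs to $T$. Hence $|T|$ has exponent $d$.

Apply Proposition 4.2 to $U$, and take the largest part of the partition. By Theorem 2.1,
$$
\Psi(f_c^-)\le\xi\le\Psi(f_c^+). \tag{12}
$$
Now apply it to $-U$. Its first part bounds the size of every set in an equilibrium partition, and its second part constructs such a partition. Thus
$$
d-\Psi(d-f_c^-)\le\iota\le d-\Psi(d-f_c^+). \tag{13}
$$
Since $d-\Psi(d-f)=\max_{w\in\mathcal W}\int f\,dw$, the stated bounds follow from (9).

For a tie-free sender, $f_c^+$ and $f_c^-$ converge monotonically to the continuous function $\nu$ as $c\downarrow0$. By Dini's theorem the convergence is uniform, which gives the equalities.

Finally, $\inf_w\int\nu^cdw$ and $\sup_w\int\nu^cdw$ are monotone in $c$, so they are continuous outside a countable set. At any other $c$, apply the bounds to $U^c$. ∎

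**Corollary 4.4** (Distribution-free games). *Suppose that $A$ has constant rank near $\mathcal X$. Put $F_w^c=\sup_{x\in\mathcal X}\int\sigma_{B(x)+c}\,dw$. For all but countably many $c$, the utility $U^c$ satisfies*
$$
\xi_*=\inf_{w\in\mathcal W}F_w^c,\qquad\iota_*=\sup_{w\in\mathcal W}F_w^c.
$$

*Proof.* Every $P$ now defines a sender. Both $\mathcal I$ and $\Xi$ are monotone in $T$ and subadditive under unions. The space of distributions is compact, so any choice of a neighbourhood for each $P$ has a finite subcover. Hence (12) and (13) hold for $\xi_*$ and $\iota_*$ after taking the supremum of each bound over $P$.

The expression $\int f_c^\pm dw$ is affine in $P$, and affine and continuous in $w$ on the compact convex set $\mathcal W$. The minimax theorem [20] therefore exchanges $\sup_P$ and $\min_w$. This gives, for $c>0$,
$$
\inf_wF_w^{-2c}\le\xi_*\le\inf_wF_w^{2c},\qquad \sup_wF_w^{-2c}\le\iota_*\le\sup_wF_w^{2c}.
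$$
Conclude by monotonicity in $c$, as before. ∎

**Corollary 4.5** (The value of following). *For a tie-free sender,*
$$
\min\nu\le\xi\le\nu(0)\le\iota\le\max\nu,\qquad\iota-\xi\le d/2.
$$
*If $d=1$ or $U$ is symmetric, then $\xi=\iota=\nu(0)$.*

*Proof.* The chain holds because $\mathcal W$ consists of probability measures and contains the point mass at $0$. The spectrum of $i(t-t')A$ is symmetric, so it has at most $d/2$ positive eigenvalues. Hence $|\sigma_B(t)-\sigma_B(t')|\le d/2$ for finite $t,t'$, and the oscillation of $\nu$ is at most $d/2$. In the last two cases $A=0$. ∎

*Example 4.1.* Let $U(\hat x,x)=-\frac12|\hat x-\beta(x)|^2$, so that the sender wants the receiver to believe $\beta(x)$. Then $B=D\beta$. If $d=1$ and $\beta'(X)\ne0$ almost surely, then
$$
\xi=\iota=P(\beta'(X)>0).
$$
Only the sign of the slope matters, however large the bias $\beta(x)-x$ is. □

## 5. When the order of commitment matters

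We now determine when the chain in Corollary 4.5 is strict. This requires two facts about $\Delta$.

### 5.1 Two strict bounds

**Proposition 5.1** (Rigidity). *Suppose that $S$ is invertible with $p$ positive eigenvalues, and $\sigma_B(t)<p$ for some finite $t$. Then $\Delta(B)<p$.*

The idea is that a monotone set of nearly maximal dimension looks, at some scale, like a Gaussian measure on a subspace. Rotating that Gaussian violates monotonicity.

*Proof.* By congruence, take $S=\operatorname{diag}(I_p,-I_{d-p})$. In this proof $K$ depends only on $B$ and $t$. Suppose that $\Delta(B)=p$.

Fix $s_0\in(0,1/e)$ and $\rho\in(0,1/2)$, and put $\gamma=\rho^2/(8\log(1/\rho))$. For large $m$ and suitable $n$, there is a monotone set $C\subset[0,1]^{nd}$ with Euclidean distances at least $\sqrt n/m$ and
$$
\log|C|\ge(p-\gamma)n\log m.
$$
By (2) and Kirszbraun's extension theorem, $C$ lies on the graph of a $1$-Lipschitz map $f:\mathbb R^{np}\to\mathbb R^{n(d-p)}$. Its projection $C_+\subset\mathbb R^{np}$ is spaced.

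*Step 1: a nearly Gaussian scale.* Let $X$ be uniform on $C_+$, and let $Z,Z'$ be independent standard Gaussians, independent of $X$. The differential entropy $e(r)$ of $X+rZ$ is nondecreasing in $r$, and $e(1)\le Kn$.

Lattice cubes of side $1/(Km)$ contain at most one point of $C_+$ each. Summing the Gaussian density over these cubes, coordinate by coordinate, bounds the density of $X+Z/m$ by $K^nm^{np}/|C|$. Hence, for large $m$,
$$
e(1)-e(1/m)\le2\gamma n\log m.
$$
At least $\log m/(2\log(1/\rho))$ intervals $[\rho^{j+1},\rho^j]$ fit in $[1/m,1]$. So some $r$ satisfies $e(r)-e(\rho r)\le\rho^2n/2$.

Put $Y_1=X+\rho rZ$ and $Y=Y_1+\tau Z'$, where $\tau^2=(1-\rho^2)r^2$. Expanding the relative entropy gives
$$
\mathbb E\,\mathrm{KL}\big(P_{Y_1|Y}\,\|\,\mathcal N(Y,\tau^2I)\big)=e(r)-e(\rho r).
$$
Talagrand's inequality [21] states that $W_2^2(\mu,\mathcal N(y,\tau^2I))\le2\tau^2\,\mathrm{KL}(\mu\|\mathcal N(y,\tau^2I))$. Also $\mathbb E|Y_1-X|^2\le K\rho^2\tau^2n$. Hence, for some $y$,
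$$
W_2\big(P_{X|Y=y},\mathcal N(y,\tau^2I)\big)\le K\rho\tau\sqrt n.
$$

Translate and dilate $C$ so that $y=0$, $\tau=1$ and $\mathbb Ef(G)=0$ for a standard Gaussian $G$. Put $F(z)=(z,f(z))$. The Gaussian Poincaré inequality gives $\mathbb E|F(G)|^2\le Kn$. There is also a random point $V\in C$, coupled to $G$, with $\mathbb E|V-F(G)|^2\le K\rho^2n$.

Given any coupling $(G,G')$ of standard Gaussians, attach such points $V,V'$ to them. They have the same law, so the potential cancels and $\mathbb ED_B(V,V')\ge0$. By Cauchy–Schwarz,
$$
\mathbb ED_B(F(G),F(G'))\ge-K\rho n. \tag{14}
$$

*Step 2: a nearly linear scale.* For $s\in(0,1]$, write $G=\sqrt{1-s}\,G_0+\sqrt s\,G_1$ with independent standard Gaussians. Put $L=\mathbb E[DF(G)\mid G_0]$, and define $R$ by
$$
F(G)=\mathbb E[F(G)\mid G_0]+\sqrt s\,LG_1+R. \tag{15}
$$
By Gaussian integration by parts, the three terms are orthogonal given $G_0$. Also $|z|\le|Lz|\le\sqrt2\,|z|$ for all $z$.

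Let $a_j$ be the squared norm of the degree-$j$ Hermite component of $F$. Then $\sum_jja_j=\mathbb E\|DF(G)\|_{\rm HS}^2\le Kn$. The function $\theta(s)=\sum_ja_j(1-(1-s)^j)/s$ therefore takes values in $[0,Kn]$, and
$$
\mathbb E|R|^2=\sum_ja_j\big[1-(1-s)^j-js(1-s)^{j-1}\big]=-s^2\theta'(s).
$$
Integrating $\mathbb E|R|^2/s$ against $ds/s$ over $[s_0,1]$, we find $s\ge s_0$ with
$$
\mathbb E|R|^2\le Ksn/\log(1/s_0). \tag{16}
$$

*Step 3: rotation.* Put $\hat B=L^\top BL$. Choose a polar decomposition $\hat B=O|\hat B|$ measurably in $G_0$, with $O$ orthogonal and $|\hat B|$ positive semidefinite. Set $G'=\sqrt{1-s}\,G_0+\sqrt s\,OG_1$.

The pair $(G_0,OG_1)$ has the same law as $(G_0,G_1)$, so (15) and (16) also apply to $G'$. The common first term of (15) contributes nothing to the expectation in (14), since the other terms have conditional mean zero. A direct calculation gives
$$
\mathbb E[D_B(LG_1,LOG_1)\mid G_0]=\operatorname{tr}\hat B-\operatorname{tr}(\hat B^\top O)=\operatorname{tr}\hat B-\operatorname{tr}|\hat B|.
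$$
By (14), (16) and Cauchy–Schwarz, some value of $G_0$ satisfies
$$
\operatorname{tr}|\hat B|-\operatorname{tr}\hat B\le K\zeta n,\qquad\zeta=\rho/s_0+(\log(1/s_0))^{-1/2}.
$$
For this value, since $2I-O-O^\top\succeq0$,
$$
\big\|\hat B-|\hat B|\big\|_{\rm HS}^2=\operatorname{tr}\big(|\hat B|^2(2I-O-O^\top)\big)\le2\|\hat B\|\big(\operatorname{tr}|\hat B|-\operatorname{tr}\hat B\big)\le K\zeta n.
$$
Taking symmetric and skew parts, the Hermitian matrix $E=L^\top(S+itA)L-|\hat B|$ satisfies $\|E\|_{\rm HS}^2\le K\zeta n$.

By hypothesis, $S+itA\preceq-\eta I$ on a subspace of $\mathbb C^{nd}$ of dimension $n(d-p+1)$, where $\eta>0$ depends only on $B$ and $t$. This subspace meets the complex range of $L$ in dimension at least $n$. So $E$ has at least $n$ eigenvalues that are at most $-\eta$, and $\eta^2\le K\zeta$. Choosing first $s_0$ and then $\rho$ small gives a contradiction. ∎

**Proposition 5.2** (Fractal monotone sets). *For every $\lambda>0$, $\Delta(\lambda I+J)>1$.*

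*Proof.* Fix a small angle $\varphi>0$ and write $r=1/(2\cos\varphi)=2^{-a}$, so that $3/4<a<1$. In this proof $K$ is an absolute constant.

Let $\gamma_0$ be a unit segment. Obtain $\gamma_{k+1}$ from $\gamma_k$ by replacing each edge with the two equal sides of an isosceles triangle of base angle $\varphi$. Place the triangles on the left for even $k$ and on the right for odd $k$. Parametrize each polygon by $[0,1]$ at constant speed.

The edges of $\gamma_k$ have length $r^k$, and the polygons converge to a curve $\gamma$ with $\|\gamma-\gamma_k\|_\infty\le2\varphi r^k$. The turning angle at a vertex starts at $\pm2\varphi$ and then changes by $2\varphi$ with alternating signs. So it never exceeds $4\varphi$ in absolute value.

Suppose $2^{-k}\le t-s<2^{1-k}$. The arc $\gamma_k[s,t]$ has length between $r^k$ and $2r^k$. It uses at most three consecutive edges, all within angle $4\varphi$ of one direction. Hence
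$$
|\gamma(t)-\gamma(s)|\ge r^k/2\ge(t-s)^a/4,
$$
and $\gamma[s,t]$ lies in a rectangle with sides $3r^k$ and $12\varphi r^k$.

Put $\omega(s,t)=\gamma(s)^\top J\gamma(t)$. For $s\le u\le t$, the quantity $|\omega(s,t)-\omega(s,u)-\omega(u,t)|$ is twice the area of a triangle in this rectangle. It is therefore at most $K\varphi(t-s)^{2a}$.

The sewing lemma [22] states that a bound $b(t-s)^\kappa$ on this defect, with $\kappa>1$, yields a function $\pi$ with
$$
|\omega(s,t)-\pi(t)+\pi(s)|\le C_\kappa\, b\,(t-s)^\kappa.
$$
The constant $C_\kappa$ is bounded for $\kappa\in[3/2,2]$. For small $\varphi$ the right side is thus at most $\frac\lambda2|\gamma(t)-\gamma(s)|^2$. Since $\omega$ is antisymmetric, the curve is $(\lambda I+J)$-monotone.

The curve contains at least $m^{1/a}$ points at mutual distance at least $1/(4m)$. Products of these sets give $\Delta(\lambda I+J)\ge1/a>1$. ∎

**Proposition 5.3** (Strict bounds for $\Psi$). *Let $f\in C[0,\infty]$ satisfy $\min f<f(0)$. Then $\Psi(f)>\min f$. If $f$ is constant near $0$, then also $\Psi(f)<f(0)$.*

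*Proof.* Choose $\lambda>0$ and a rational $\eta>0$ with $f\ge\min f+\eta$ on $[0,2\lambda]$. For $B=\lambda I+J$ we have $\eta(\sigma_{B+\lambda}-1)+\min f\le f$. The first claim follows from (5) and Proposition 5.2.

For the second, subtract $f(0)$. Choose $0<t_0<t_1<t_2<\infty$, a rational $\eta>0$ and an integer $j\ge1$ such that $f=0$ on $[0,t_0]$, $f\le-\eta$ on $[t_1,t_2]$, and $f\le j\eta$ everywhere. Put $p=2j+2$ and
$$
B=(-t_0I+J)^{\oplus j}\oplus(t_1I+J)^{\oplus(j+1)}\oplus(-t_2I+J)^{\oplus(j+1)}.
$$
Then $\sigma_B-p$ equals $0$ on $[0,t_0)$, equals $-1$ on $(t_1,t_2)$, and equals $j$ elsewhere. Thus $f\le\eta(\sigma_B-p)$, and (6) gives $\Psi(f)\le\eta(\Delta(B+\varepsilon)-p)$. For small $\varepsilon$ this is negative by Proposition 5.1. ∎

### 5.2 The gap and the classification of senders

**Theorem 5.4** (Criterion for a gap). *For a tie-free nondegenerate sender, each of the chains*
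$$
\min\nu\le\xi\le\nu(0),\qquad\nu(0)\le\iota\le\max\nu
$$
*consists either of two equalities or of two strict inequalities. In particular, $\xi=\iota$ if and only if $\nu$ is constant.*

*Proof.* The support of $P$ is compact, so nondegeneracy makes $\nu$ constant near $0$. By Theorem 4.3, $\xi=\Psi(\nu)$ and $\iota=-\Psi(-\nu)$. Apply Proposition 5.3 to $\nu$ and to $-\nu$. ∎

The strict cases cannot be reached by smooth constructions. On a truthful $C^2$ submanifold of $\mathcal X^n$, differentiating the first-order condition shows that the mixed Hessian is symmetric and positive semidefinite on each tangent space. By Lemma 3.3, its dimension at $x$ is at most $\sum_i\sigma_{B(x_i)}(t)$ for every finite $t$. The dimension per symbol is thus at most $\min\nu+o(1)$ as the empirical distribution tends to $P$.

The *bundle* of two senders has the product source and the sum of their utilities. Signature functions add under bundling, and a bundle of tie-free senders is tie-free.

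**Theorem 5.5** (Complete invariant). *For two tie-free nondegenerate senders, possibly of different dimensions, the following are equivalent.*

1. *Their signature functions coincide.*
2. *Their bundles with any tie-free third sender have the same exponent $\xi$.*
3. *Their bundles with any tie-free third sender have the same exponent $\iota$.*

*Proof.* Theorem 4.3 shows that 1 implies 2 and 3.

Conversely, let $f=\nu_2-\nu_1$. For $j=1,2$, take $(-U_j,P_j)$ as the third sender. Its signature function is $d_j-\nu_j$. Either 2 or 3 then gives $\Psi(f)=\Psi(-f)=0$. Since $\Psi(\pm f)\le\pm f(0)$, we have $f(0)=0$. The function $f$ is constant near $0$, so Proposition 5.3 shows that neither $f$ nor $-f$ takes a negative value. ∎

*Example 5.1.* Identify $\mathbb R^2$ with $\mathbb C$, let $P$ be uniform on the unit square, and take $\beta(z)=z+z^2/2$ in Example 4.1. The eigenvalues of $S+itA$ are $1+x_1\pm tx_2$. The sender is tie-free and nondegenerate, and
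$$
\nu(t)=1+P(tX_2\le1+X_1)
$$
falls from $2$ to $1$. Hence $1<\xi<2=\iota$. For the opposite target $-\beta$, the signature function is $2-\nu$, so $\xi=0<\iota<1$.

The receiver strictly prefers to follow against either sender. Their bundle, however, has constant signature function, and $\xi=\iota=2$. Bundling these two independent problems removes the advantage of following. It also shows that $\xi$ can be strictly superadditive and $\iota$ strictly subadditive. □

## 6. Conclusion

For smooth tie-free senders at high resolution, screening and signalling are the minimum and the maximum of one family of averages of the signature function. For nondegenerate senders, this function decides whether the order of commitment matters, and no coarser invariant determines the exponents of all bundles.

The main remaining problem is to describe $\mathcal W$ explicitly, which would give numerical values in cases such as Example 5.1. We also do not know whether the exceptional costs in Theorem 4.3 occur for nondegenerate senders, or whether Theorem 5.4 survives without nondegeneracy. Our results concern exponents and give no exact formula at a fixed resolution.

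## References

[1] R. Deori and A. A. Kulkarni, Information revelation through signalling, arXiv:2202.10145.

[2] A. S. Vora and A. A. Kulkarni, Shannon meets Myerson: information extraction from a strategic sender, arXiv:2006.10641.

[3] A. S. Vora and A. A. Kulkarni, Achievable rates for information extraction from a strategic sender, arXiv:2307.02644.

[4] V. P. Crawford and J. Sobel, Strategic information transmission, *Econometrica* 50 (1982).

[5] E. Kazıklı, S. Gezici and S. Yüksel, Signaling games in multiple dimensions: geometric properties of equilibrium solutions, arXiv:2108.05240.

[6] H. Munif, V. S. Varma and S. Lasaulce, Strategic Gaussian signaling under linear sensitivity mismatch, arXiv:2602.19292.

[7] S. Malamud and A. Schrimpf, Persuasion by dimension reduction, arXiv:2110.08884.

[8] R. J. McCann, B. Pass and M. Warren, Rectifiability of optimal transportation plans, *Canad. J. Math.* 64 (2012).

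[9] J.-C. Rochet, A necessary and sufficient condition for rationalizability in a quasi-linear context, *J. Math. Econom.* 16 (1987).

[10] M. O. Jackson and H. F. Sonnenschein, Overcoming incentive constraints by linking decisions, *Econometrica* 75 (2007).

[11] J. Zuiddam, The asymptotic spectrum of graphs and the Shannon capacity, *Combinatorica* 39 (2019).

[12] J. Levine, Knot cobordism groups in codimension two, *Comment. Math. Helv.* 44 (1969).

[13] A. G. Tristram, Some cobordism invariants for links, *Proc. Cambridge Philos. Soc.* 66 (1969).

[14] K. Kissi, Solvability of matrix Riccati inequalities, arXiv:1505.04861.

[15] Z. M. Balogh, Size of characteristic sets and functions with prescribed gradient, *J. Reine Angew. Math.* 564 (2003).

[16] Y. Wu, S. Shamai and S. Verdú, Information dimension and the degrees of freedom of the interference channel, *IEEE Trans. Inform. Theory* 61 (2015).

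[17] P. L. Zador, Asymptotic quantization error of continuous signals and the quantization dimension, *IEEE Trans. Inform. Theory* 28 (1982).

[18] K. Marton, On the Shannon capacity of probabilistic graphs, *J. Combin. Theory Ser. B* 57 (1993).

[19] R. Abraham and J. E. Marsden, *Foundations of Mechanics*, 2nd ed., Benjamin/Cummings, 1978, Section 5.1.

[20] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. USA* 39 (1953).

[21] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996).

[22] P. K. Friz and M. Hairer, *A Course on Rough Paths*, Springer, 2014, Lemma 4.2.
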